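# Strong Convergence without Regularization for Monotone Equilibrium Problems on a Class of Infinite-Dimensional Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal algorithms in an infinite-dimensional Hilbert space may converge only weakly. We show that infinite dimension alone does not force this behavior. We construct homogeneous real-analytic infinite-dimensional Hadamard manifolds on which the adaptive extraproximal and two-stage proximal algorithms converge strongly, without regularization, for every solvable equilibrium problem whose bifunction is monotone, of Lipschitz type, and convex and lower semicontinuous in the second argument. On the same manifolds, strong convergence holds for the proximal point algorithm for solvable convex minimization problems with nonsummable steps, and for alternating projections onto two intersecting closed convex sets. The manifolds can be chosen arbitrarily close to infinite-dimensional real hyperbolic space, both in the bi-Lipschitz sense and in curvature. In hyperbolic space itself, we show that both adaptive algorithms can fail to converge strongly.

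**Keywords**

Equilibrium problems, Hadamard manifold, monotonicity, extraproximal algorithm, proximal point algorithm, strong convergence, convex hull

## 1. Introduction

Convex minimization, variational inequalities and many games are instances of the equilibrium problem [1]

$$\text{find } x\in C:\quad F(x,y)\ge 0\quad \forall y\in C, \tag{1}$$

where $C$ is a closed convex set and $F:C\times C\to\mathbb R$ vanishes on the diagonal. Two basic methods for (1) have the form

$$\begin{cases} y_n=\operatorname{prox}_{\lambda_nF(w_n,\cdot)}x_n,\\ x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n.\end{cases}$$

The choice $w_n=x_n$ gives the extraproximal method [2, 3], and $w_n=y_{n-1}$ gives the two-stage proximal method [4, 5]. Both have been extended to Hadamard spaces [6, 7]. Semenov and Vedel [8] studied adaptive versions for pseudomonotone bifunctions of Lipschitz type. Their convergence theorems for these versions give weak convergence. To obtain strong convergence, that is, convergence in the metric, they added Halpern's regularization [9].

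In Hilbert space some modification is necessary. Building on an example of Baillon [10], Güler [11] showed that the proximal point algorithm need not converge strongly. Hundal [12] did the same for alternating projections, and further counterexamples continue to appear [13–15]. Positive results for unmodified algorithms usually rely on compactness or on a special property of the problem, such as symmetry [16, 17] or a strengthened form of convexity. For the situation in Hadamard spaces, see [18–21].

This suggests a question about the space itself. Does every infinite-dimensional Hadamard manifold carry a convex problem on which these algorithms converge only weakly? One might expect so, since small balls in such a manifold are almost isometric to balls in Hilbert space.

We show that the answer is no. For every $\varepsilon>0$, infinite-dimensional real hyperbolic space admits a complete homogeneous real-analytic Riemannian metric with the following properties.

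- It is $(1+\varepsilon)$-bi-Lipschitz to the hyperbolic metric, and its sectional curvatures are negative and within $\varepsilon$ of $-1$ (Lemmas 3 and 5).
- Both adaptive algorithms converge strongly for every solvable monotone problem of Lipschitz type with convex lower semicontinuous functions $F(x,\cdot)$ (Theorem 3).
- Neither Güler's nor Hundal's example has an analogue in this metric (Theorem 4).

For the hyperbolic metric the second property fails (Theorem 1). Thus the need for regularization can disappear under an arbitrarily small change of the metric. We know of no earlier infinite-dimensional Hadamard manifold on which the proximal point algorithm converges strongly for all solvable convex problems. Throughout, convexity refers to the metric under consideration. Our positive results for bifunctions require monotonicity and do not cover the whole pseudomonotone class of [8].

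Our manifolds are infinite-dimensional versions of the solvable groups studied by Heintze [22]. The proof rests on two properties of their convex sets. First, if a bounded sequence has no convergent subsequence, the closed convex hulls of its tails share a segment of a distinguished direction. Second, every convex set containing such a segment is symmetric about its midpoint in a weak quantitative sense. This symmetry takes the place of the evenness and oddness assumptions of Bruck [16] and of Baillon, Bruck and Reich [17]. The closest geometric precedent is the work of Lytchak and Petrunin [23], who found strong restrictions on convex sets in generic finite-dimensional Riemannian manifolds.

## 2. Preliminaries

The facts about Hadamard spaces recalled here can be found in [24].

A Hadamard space is a complete $CAT(0)$ space $(X,d)$. We write $(1-\sigma)x\oplus\sigma y$ for the point of the geodesic segment $[x,y]$ at distance $\sigma d(x,y)$ from $x$. The convex hull $\operatorname{conv}U$ consists of the points obtained from $U$ by finitely many operations $\oplus$. Its closure $\overline{\operatorname{conv}}\,U$ is convex. The metric projection $P_C$ onto a nonempty closed convex set is nonexpansive.

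For a bounded sequence $(x_n)$, the function $x\mapsto\limsup_n d(x,x_n)$ has a unique minimizer, called the asymptotic center. Since projections are nonexpansive, this point belongs to every closed convex set that contains a tail of the sequence. The sequence converges weakly to $x$ if $x$ is the asymptotic center of each subsequence.

For a proper convex lower semicontinuous function $\varphi$ and $\lambda>0$, the mapping

$$\operatorname{prox}_{\lambda\varphi}x=\arg\min_y\Big(\varphi(y)+\tfrac1{2\lambda}d^2(y,x)\Big)$$

is well defined and nonexpansive. The point $x^+=\operatorname{prox}_{\lambda\varphi}x$ satisfies

$$2\lambda\big(\varphi(x^+)-\varphi(z)\big)\le d^2(x,z)-d^2(x,x^+)-d^2(x^+,z)\quad\forall z\in X. \tag{2}$$

Functions defined on $C$ are extended by $+\infty$ outside $C$.

Consider now a finite-dimensional Hadamard manifold with sectional curvatures in $[-\kappa^2,0]$, and put $\log_x=\exp_x^{-1}$. The Hessian comparison theorem [25] gives

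$$d^2(x,x')\le d^2(x',z)-d^2(x,z)+2\langle\log_xx',\log_xz\rangle\le\zeta\,d^2(x,x'), \tag{3}$$

where $\zeta$ depends only on $\kappa$ and on a bound for the distances between $x,x',z$. The left inequality says that $\log_x$ is nonexpansive. We also need the following structure theorem.

**Lemma 1** ([26, Theorem 1.6]). A nonempty closed convex subset of a finite-dimensional Hadamard manifold has a relatively open dense subset that is a smooth embedded totally geodesic submanifold.

## 3. Equilibrium problems and adaptive algorithms

Let $C$ be a nonempty closed convex subset of a Hadamard space. We consider problem (1) under the following conditions:

1. $F(x,x)=0$ for every $x\in C$;
2. each function $F(x,\cdot)$ is convex and lower semicontinuous;
3. $F$ is monotone: $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;
4. $F$ is of Lipschitz type: for some $a,b>0$,

$$F(x,y)\le F(x,z)+F(z,y)+ad^2(x,z)+bd^2(z,y)\quad\forall x,y,z\in C.$$

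Let $S$ be the solution set of (1), and let $S^*=\{z\in C: F(y,z)\le0\ \ \forall y\in C\}$. Under conditions 1–4 these sets coincide. Indeed, monotonicity gives $S\subseteq S^*$. For $z\in S^*$, conditions 1 and 4 give $F(z,y)\ge-(a+b)d^2(z,y)$ for all $y\in C$. Apply this to $(1-\sigma)z\oplus\sigma y$, use convexity, and let $\sigma\to0$ to obtain $F(z,y)\ge0$.

The next two algorithms are Algorithms 1 and 2 of [8]. We omit the tests that stop them at an exact solution.

**Algorithm 1.**

**Initialization.** Fix $x_1\in C$, $\tau\in(0,1)$ and $\lambda_1>0$. For $n=1,2,\dots$ perform the following steps with $w_n=x_n$.

**Step 1.** Put $y_n=\operatorname{prox}_{\lambda_nF(w_n,\cdot)}x_n$.

**Step 2.** Put $x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n$.

**Step 3.** With $\Delta_n=F(w_n,x_{n+1})-F(w_n,y_n)-F(y_n,x_{n+1})$, put

$$\lambda_{n+1}=\begin{cases}\lambda_n,&\Delta_n\le0,\\[2pt] \min\Big\{\lambda_n,\ \tau\,\dfrac{d^2(w_n,y_n)+d^2(y_n,x_{n+1})}{2\Delta_n}\Big\},&\Delta_n>0.\end{cases}$$

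**Algorithm 2.** Fix $x_1,y_0\in C$, $\tau\in(0,\frac13)$ and $\lambda_1>0$. Perform the same steps with $w_n=y_{n-1}$.

Throughout the paper we write

$$r_n=d(x_n,x_{n+1}),\qquad \varepsilon_n=\lambda_n\max\{0,-F(y_n,x_{n+1})\}.$$

The following lemma is a consequence of the estimates in [8]. We include the derivation.

**Lemma 2.** Let conditions 1–4 hold and $S\ne\varnothing$. For both algorithms,

$$\sum_n\lambda_n=\infty,\qquad \sum_n\varepsilon_n<\infty,\qquad d(x_n,y_n)\to0,\qquad \limsup_{n\to\infty}F(x,y_n)\le0\quad\forall x\in C. \tag{4}$$

**Proof.** The sequence $(\lambda_n)$ is nonincreasing. By condition 4 it is bounded below by $\min\{\lambda_1,\tau/(2\max\{a,b\})\}$. Hence $\sum\lambda_n=\infty$, and $\tau\lambda_n/\lambda_{n+1}\le\tau'$ for large $n$, where $\tau'<1$ for Algorithm 1 and $\tau'<\frac13$ for Algorithm 2.

Put $p_n=d^2(x_n,y_n)$ and $q_n=d^2(y_n,x_{n+1})$. Inequality (2) for Step 1 with $z=x_{n+1}$, combined with Step 3, gives for large $n$

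$$-2\lambda_nF(y_n,x_{n+1})\le r_n^2-p_n-q_n+\tau'\big(d^2(w_n,y_n)+q_n\big). \tag{5}$$

For $z\in S$, inequality (2) for Step 2 then yields

$$d^2(x_{n+1},z)\le d^2(x_n,z)-p_n-q_n+\tau'\big(d^2(w_n,y_n)+q_n\big).$$

In Algorithm 1, $d^2(w_n,y_n)=p_n$, so $d^2(x_n,z)$ decreases by at least $(1-\tau')(p_n+q_n)$. In Algorithm 2, $d^2(w_n,y_n)\le2q_{n-1}+2p_n$, so $d^2(x_n,z)+2\tau'q_{n-1}$ decreases by at least $(1-3\tau')(p_n+q_n)$.

In both cases $(x_n)$ is bounded and $\sum(p_n+q_n+r_n^2)<\infty$. By (5), $\sum\varepsilon_n<\infty$. Finally, monotonicity and (2) give

$$2\lambda_nF(x,y_n)\le-2\lambda_nF(y_n,x)\le2\varepsilon_n+d^2(x_n,x)-d^2(x_{n+1},x)\to0.\qquad\blacksquare$$

**Remark 1.** If $f:C\to\mathbb R$ is convex and lower semicontinuous, then $F(x,y)=f(y)-f(x)$ satisfies conditions 1–4. In this case $\Delta_n=0$, and both algorithms become the proximal point algorithm $x_{n+1}=\operatorname{prox}_{\lambda_1f}x_n$.

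## 4. A counterexample in hyperbolic space

We first show that negative curvature does not by itself give strong convergence. The successive rotation through coordinate planes follows the idea of Hundal's example [12].

We use the Klein model of infinite-dimensional real hyperbolic space $\mathbb H^\infty$. This is the open unit ball of real $\ell^2$ with

$$\cosh d(x,y)=\frac{1-\langle x,y\rangle}{\sqrt{(1-|x|^2)(1-|y|^2)}}.$$

Its geodesics are chords, and $d(x,y)\ge|x-y|$.

**Theorem 1.** For every $\lambda>0$ there are a convex Lipschitz function $f$ on $\mathbb H^\infty$ with a unique minimizer and a point $x_1$ such that the sequence $x_{n+1}=\operatorname{prox}_{\lambda f}x_n$ does not converge strongly. Consequently, Algorithms 1 and 2 can fail to converge strongly in $\mathbb H^\infty$ under conditions 1–4 with $S\neq\varnothing$.

**Proof.** Let $L$ be a closed convex cone and $\hat x$ the Euclidean projection of $x$ onto $L$. For $y\in L$ we have $\langle x,y\rangle\le\langle\hat x,y\rangle$, with equality at $y=\hat x$. The distance formula shows that $\hat x$ is also the hyperbolic projection onto the part of $L$ in the ball. We identify each cone with this part.

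Consider the cones

$$L(m,\theta)=\{x:\ x^{(i)}\ge0\ \forall i,\ \ x^{(i)}=0\ \forall i<m,\ \ x^{(m)}\sin\theta\le x^{(m+1)}\cos\theta\}.$$

For $m=1,2,\dots$ take $\theta=i\pi/2^{m+1}$ with $i=1,\dots,2^m$. In this order the cones form a decreasing sequence $L_1\supset L_2\supset\cdots$ with intersection $\{0\}$.

Put $p_0=e_1/2$ and $p_j=P_{L_j}p_{j-1}$. Each projection in the $m$-th group rotates the point through $\pi/2^{m+1}$ in the plane of $e_m,e_{m+1}$ and multiplies its norm by the cosine of this angle. The group therefore ends at $\rho_me_{m+1}$, where

$$\rho_m\ge\rho:=\tfrac12\prod_{i\ge1}\cos^{2^i}\big(\pi/2^{i+1}\big)>0.$$

These endpoints are at mutual distances at least $\sqrt2\rho$.

Set $c_1=1$. Given $c_j$, put $n_j=\lceil d(p_{j-1},p_j)/(\lambda c_j)\rceil$ and choose $0<c_{j+1}\le c_j/2$ with $2\lambda n_jc_{j+1}\le2^{-j-1}\rho$. Define

$$f=\sum_{i\ge1}c_i\,d(\cdot,L_i),\qquad f_j=\sum_{i\le j}c_i\,d(\cdot,L_i).$$

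The function $f$ is convex and Lipschitz, and its only minimizer is $0$.

The proximal mapping of $\lambda c_jd(\cdot,L_j)$ moves a point of $[p_{j-1},p_j]$ toward $p_j$ by $\lambda c_j$, stopping if it reaches $p_j$. The nonnegative function $f_{j-1}$ vanishes on this segment, so $\operatorname{prox}_{\lambda f_j}$ acts there in the same way. Its $n_j$-th iterate thus takes $p_{j-1}$ to $p_j$.

The function $f-f_j$ is $2c_{j+1}$-Lipschitz. Adding the inequalities (2) for $f$ and $f_j$, each evaluated at the other proximal point, gives

$$d(\operatorname{prox}_{\lambda f}x,\operatorname{prox}_{\lambda f_j}x)\le2\lambda c_{j+1}.$$

Start at $x_1=p_0$. By nonexpansiveness,

$$d(x_{1+n_1+\dots+n_j},p_j)\le\sum_{i\le j}2\lambda n_ic_{i+1}\le\rho/2.$$

So infinitely many iterates are at mutual distances at least $(\sqrt2-1)\rho$. The last assertion follows from Remark 1. ■

## 5. A family of homogeneous Hadamard manifolds

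Let $H$ be complex $\ell^2$, with inner product $(\cdot,\cdot)$ linear in the first argument. Let $E=H^k$ be the space of columns of $k$ vectors, with the real inner product $\langle u,v\rangle=\operatorname{Re}\sum_i(u_i,v_i)$. The algebra $\mathbb M$ of complex $k\times k$ matrices acts on $E$. Denote by $\mathcal G(u,v)\in\mathbb M$ the matrix with entries $(u_i,v_j)$, and put $\mathcal G(u)=\mathcal G(u,u)$. Then $\mathcal G(Mu,M'v)=M\mathcal G(u,v)M'^*$.

For $A\in\mathbb M$, let $X_A$ be $\mathbb R\times E$ with the real-analytic Riemannian metric

$$dt^2+|e^{tA}du|^2=dt^2+\langle G(t)\,du,du\rangle,\qquad G(t)=e^{tA^*}e^{tA}.$$

We call $t$ the *height*, vectors in $E$ *horizontal*, and sets $[\alpha,\beta]\times\{u\}$ with $\alpha<\beta$ *vertical segments*. Vertical segments are geodesics.

The mappings $(t,u)\mapsto(t+s,e^{-sA}u+v)$ form a transitive group of isometries preserving $\partial_t$. Unitary operators of $H$, applied to each component of $u$, are also isometries.

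Put

$$B=\tfrac12(A+A^*),\quad \Omega=\tfrac12(A-A^*),\quad K=B^2+B\Omega-\Omega B,\quad K(t)=e^{-t\Omega}Ke^{t\Omega}.$$

The matrices $B$ and $K(t)$ are Hermitian. We call $A$ *admissible* if:

- **(A1)** $B$ and $K$ are positive definite;
- **(A2)** $B$ and $K$ have no common eigenvector;
- **(A3)** the matrices $K(t)$, $t\in\mathbb R$, generate $\mathbb M$ as an algebra over $\mathbb R$.

For a closed complex subspace $V\subseteq H$, write $X_A(V)=\mathbb R\times V^k$.

**Lemma 3.** Under (A1), $X_A$ is a Hadamard space. For finite-dimensional $V$, the set $X_A(V)$ is an isometrically embedded Hadamard manifold. All sectional curvatures lie between $-\max\{\|K\|,\|B\|^2\}$ and $-\min\{\|K^{-1}\|^{-1},\|B^{-1}\|^{-2}\}$.

**Proof.** By homogeneity it suffices to compute the curvature at height zero. The slices $t=\mathrm{const}$ are flat. Their shape operator $\mathcal B=\frac12G^{-1}G'$ is constant on each slice, and at $t=0$ we have $\mathcal B=B$ and $\mathcal B'+\mathcal B^2=K$. For horizontal $\xi,\eta,\chi$, the Gauss, Codazzi and Riccati equations [25] give

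$$\begin{aligned}R(\xi,\eta)\chi&=\langle B\xi,\chi\rangle B\eta-\langle B\eta,\chi\rangle B\xi,&R(\xi,\eta)\partial_t&=0,\\ R(\xi,\partial_t)\eta&=\langle K\xi,\eta\rangle\partial_t,&R(\xi,\partial_t)\partial_t&=-K\xi.\end{aligned} \tag{6}$$

Every tangent plane has an orthonormal basis $\xi,\ \alpha\partial_t+\eta$ with $\xi,\eta$ horizontal. Its curvature is

$$-\alpha^2\langle K\xi,\xi\rangle-\big(\langle B\xi,\xi\rangle\langle B\eta,\eta\rangle-\langle B\xi,\eta\rangle^2\big),$$

which gives the stated bounds. The manifold $X_A(V)$ is homogeneous, hence complete, and is simply connected. It is therefore a Hadamard manifold.

The componentwise projection onto $V$ commutes with $\mathbb M$ and does not increase lengths. Thus $X_A(V)$ is isometrically embedded. Every finite set lies in some $X_A(V)$, so $X_A$ is $CAT(0)$. On each slab $|t|\le T$ the Riemannian metric is equivalent to the flat one. Hence $d$ is equivalent to the norm distance on bounded sets, and $X_A$ is complete. ■

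From now on (A1) is assumed. Since any finite configuration of points and tangent vectors lies in a finite-dimensional $X_A(V)$, the mappings $\exp_x$ and $\log_x$ are defined on $X_A$ and satisfy (3).

The feature of $X_A$ that we use most is that geodesic interpolation is linear in $u$, with matrix coefficients.

**Lemma 4.** Let $(t(\sigma),u(\sigma))$, $\sigma\in[0,1]$, be the geodesic from $(t_0,u_0)$ to $(t_1,u_1)$. Put $N(\sigma)=\int_0^\sigma G(t(s))^{-1}ds$.

(i) We have

$$u(\sigma)=u_0+W(\sigma)(u_1-u_0),\qquad W(\sigma)=N(\sigma)N(1)^{-1}.$$

The height $t(\sigma)$, the matrix $W(\sigma)$ and the length of the geodesic are continuous functions of $(\sigma,t_0,t_1,\mathcal G(u_1-u_0))$. If $t_0=t_1$, then $u(\frac12)=\frac12(u_0+u_1)$.

(ii) If the initial velocity is $(\alpha,w)$, then $u_1=u_0+\Gamma w$, where $\Gamma=N(1)G(t_0)$ is invertible. Both $t_1$ and $\Gamma$ are continuous functions of $(t_0,\alpha,\mathcal G(w))$.

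**Proof.** The geodesic equations are

$$\big(G(t)\dot u\big)^{\boldsymbol\cdot}=0,\qquad \ddot t=\tfrac12\langle G'(t)\dot u,\dot u\rangle. \tag{7}$$

The first gives both formulas, since $N(\sigma)$ is positive definite for $\sigma>0$.

Two columns with the same Gram matrix $Q$ differ by a unitary operator of $H$. We may therefore replace $u_1-u_0$, or $w$, by $Q^{1/2}e$, where $e$ is a fixed column of orthonormal vectors. Continuity now follows from the continuous dependence of geodesics on their endpoints or initial data in a fixed finite-dimensional $X_A(V)$.

If $t_0=t_1$, the isometry $(t,u)\mapsto(t,u_0+u_1-u)$ exchanges the endpoints and hence fixes the midpoint. ■

We now exhibit admissible matrices. Let $k=3$ and

$$A_\delta=\mathrm{Id}+iD+\delta\Lambda,\qquad D=\begin{pmatrix}0&0&0\\0&1&0\\0&0&3\end{pmatrix},\qquad\Lambda=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$

For $\delta=0$ the metric is $dt^2+e^{2t}|du|^2$, so $X_{A_0}$ is $\mathbb H^\infty$.

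**Lemma 5.** The matrix $A_\delta$ is admissible for all sufficiently small $\delta>0$. As $\delta\to0$, the sectional curvatures of $X_{A_\delta}$ tend uniformly to $-1$, and the bi-Lipschitz constant of the identity $X_{A_0}\to X_{A_\delta}$ tends to $1$.

**Proof.** Here $B=\mathrm{Id}+\delta\Lambda$, $\Omega=iD$ and $K=B^2+i\delta(\Lambda D-D\Lambda)$. Both $B$ and $K$ tend to $\mathrm{Id}$. This proves (A1) and, by Lemma 3, the assertion about curvature.

A common eigenvector $v$ of $B$ and $K$ is an eigenvector of $\Lambda$ and of $\Lambda D-D\Lambda$. Since $v^*(\Lambda D-D\Lambda)v=0$, we get $\Lambda Dv=D\Lambda v$. The eigenvalues $0,\pm\sqrt2$ of $\Lambda$ are simple, so $v$ is an eigenvector of $D$. But no coordinate vector is an eigenvector of $\Lambda$. This proves (A2).

The diagonal of $K(t)$ is constant, and its entries in positions $(1,2)$, $(2,3)$, $(1,3)$ are

$$\delta(2+i)e^{it},\qquad \delta(2+2i)e^{2it},\qquad \delta^2e^{3it}.$$

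Let $E_{jl}$ denote the matrix units. Taking real Fourier coefficients, we see that the real span of the $K(t)$ contains $zE_{12}+\bar zE_{21}$ and $zE_{23}+\bar zE_{32}$ for all $z\in\mathbb C$. Their products give $\mathbb CE_{13}$ and $\mathbb CE_{31}$, hence $\mathbb CE_{11}$. Multiplication by $E_{12}+E_{21}$ gives $\mathbb CE_{12}$ and $\mathbb CE_{21}$. Since $E_{jl}=E_{j1}E_{1l}$, (A3) follows.

The characteristic polynomial of $D-i\delta\Lambda$ is $z(z-1)(z-3)+\delta^2(2z-3)$. For small $\delta$ it has three simple real roots. Thus $e^{tA_\delta}=e^tT_\delta e^{itD_\delta}T_\delta^{-1}$ with $D_\delta$ real diagonal and $T_\delta\to\mathrm{Id}$. Consequently $|e^{tA_\delta}w|/(e^t|w|)\to1$ uniformly in $t$ and $w\ne0$. ■

## 6. Convex sets in $X_A$

In this section $A$ is admissible. We first show that a failure of compactness produces a vertical segment.

**Lemma 6.** Let $Y$ be a totally geodesic submanifold of a finite-dimensional $X_A(V)$, with $\dim Y\ge3$. Then $\partial_t$ is tangent to $Y$ at every point.

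**Proof.** The matrix $G'(t)=2e^{tA^*}Be^{tA}$ is positive definite. By (7), the height cannot be constant on an open subset of $Y$. So the points at which the tangent space $\mathcal T$ of $Y$ is not horizontal are dense, and it suffices to consider such a point. We may assume that it has height zero.

Write $\mathcal T=\mathbb R(\partial_t+v)\oplus\mathcal P$, where $\mathcal P=\mathcal T\cap E$ and $v\in E$ is orthogonal to $\mathcal P$. Suppose that $v\ne0$. Since $Y$ is totally geodesic, $R(\mathcal T,\mathcal T)\mathcal T\subseteq\mathcal T$.

Let $\xi\in\mathcal P$. As $\dim\mathcal P\ge2$, there is a nonzero $\eta\in\mathcal P$ with $\langle B\xi,\eta\rangle=0$. By (6), $R(\xi,\eta)\eta=-\langle B\eta,\eta\rangle B\xi$. Hence $B\mathcal P\subseteq\mathcal P$ and $Bv\perp\mathcal P$. Fix an eigenvector $\xi\in\mathcal P$ of $B$.

Next,

$$R(\xi,\partial_t+v)(\partial_t+v)=-K\xi+\langle K\xi,v\rangle\partial_t-\langle Bv,v\rangle B\xi\in\mathcal T.$$

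It follows that $K\xi+\langle K\xi,v\rangle v\in\mathcal P$. Taking the inner product with $v$ gives $\langle K\xi,v\rangle=0$. Thus $K\xi\in\mathcal P$.

Finally, for $\eta\in\mathcal P$ orthogonal to $\xi$, formulas (6) give $R(\xi,\partial_t+v)\eta=\langle K\xi,\eta\rangle\partial_t$. Since $\partial_t\notin\mathcal T$, we get $\langle K\xi,\eta\rangle=0$.

So $\xi\in E$ is a common eigenvector of $B$ and $K$. Applying a suitable complex linear functional on $H$ to its components gives a common eigenvector in $\mathbb C^k$. This contradicts (A2). ■

**Lemma 7.** Let $(z_n)$ be a bounded sequence in $X_A$ with no strongly convergent subsequence. Then

$$Z=\bigcap_{n}\overline{\operatorname{conv}}\{z_j:j\ge n\}$$

contains a vertical segment.

**Proof.** Write $z_n=(t_n,u_n)$. Passing to a subsequence only decreases $Z$. After a translation, we may thus assume that $t_n\to\bar t$, that $u_n\to0$ weakly in $E$, and that $\mathcal G(u_n)\to Q$. By hypothesis $Q\ne0$. Let $\pi$ be the metric projection onto the axis $\mathbb R\times\{0\}$.

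We begin with an observation. Suppose that $(s_n,v_n)\in\overline{\operatorname{conv}}\{z_j:j\ge n\}$ and

$$s_n\to s,\qquad v_n\to0\ \text{weakly in }E,\qquad\mathcal G(v_n)\to\mathcal G(v). \tag{8}$$

Then $\pi(s,v)\in Z$. Indeed, $\mathcal G(v_n-v')\to\mathcal G(v)+\mathcal G(v')$ for every $v'\in E$. By Lemma 4, the limit of $d((s_n,v_n),(s',v'))$ exists and is even in $v'$. The asymptotic center, being unique, lies on the axis. On the axis the limit equals $d((s,v),(s',0))$. Hence the asymptotic center is $\pi(s,v)$, and this point belongs to $Z$.

Choose $w_1,w_2,w_3\in E$ with $\mathcal G(w_i)=Q$ and $\mathcal G(w_i,w_j)=0$ for $i\ne j$. Put $\bar z_i=(\bar t,w_i)$. The observation, applied to $(z_n)$, gives $o:=\pi(\bar z_1)\in Z$. Let

$$Z_0=\overline{\operatorname{conv}}\{o,\bar z_1,\bar z_2,\bar z_3\}.$$

We claim that $\pi(Z_0)\subseteq Z$. By weak convergence, for each $n$ we can choose indices $j_1,j_2,j_3\ge n$ with $\|\mathcal G(u_{j_i},u_{j_l})\|\le1/n$ for $i\ne l$. Consider a point obtained from $o,\bar z_1,\bar z_2,\bar z_3$ by a fixed finite list of operations $\oplus$. By Lemma 4 and induction, it has the form $(s,\sum_iM_iw_i)$, where $s$ and the $M_i$ depend continuously on the heights and mutual Gram matrices of the three points $\bar z_i$. The same operations applied to $o,z_{j_1},z_{j_2},z_{j_3}$ therefore give a sequence satisfying (8) with $v=\sum_iM_iw_i$. The observation and the continuity of $\pi$ prove the claim.

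It remains to show that $\pi$ is not constant on $Z_0$, for then the convex set $Z$ contains two points of the axis. Suppose that $\pi(Z_0)=\{o\}$. Let $V$ be spanned by the components of the $w_i$. Then $Z_0$ lies in the smooth hypersurface $\Pi=\exp_o(\{0\}\times V^k)$ of $X_A(V)$, which is transverse to $\partial_t$ near $o$.

Let $Y\subseteq Z_0$ be the submanifold given by Lemma 1, and take $p\in Y$ close to $o$. The vectors $\log_o\bar z_i$ are linearly independent, since by Lemma 4 their horizontal parts are nonzero and mutually orthogonal. Hence the vectors $\log_p\bar z_i$ are independent too. They are tangent to $Y$, because $Y$ is relatively open in the convex set $Z_0$. Thus $\dim Y\ge3$, and Lemma 6 gives $\partial_t\in T_pY\subseteq T_p\Pi$. This is a contradiction. ■

We now study convex sets that contain a vertical segment. After an isometry, the segment is $I=[-3h,3h]\times\{0\}$ with $h>0$, and its midpoint is $o=(0,0)$.

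It is convenient to work with matrix coefficients directly. Let $Q\in\mathbb M$ be positive semidefinite. Define the *$Q$-interpolation* between $(t_0,M_0)$ and $(t_1,M_1)$ in $\mathbb R\times\mathbb M$, with parameter $\sigma\in[0,1]$, to be

$$\big(t(\sigma),\ M_0+W(\sigma)(M_1-M_0)\big).$$

Here $t$ and $W$ are the functions of Lemma 4(i) for the heights $t_0,t_1$ and the Gram matrix $(M_1-M_0)Q(M_1-M_0)^*$. This operation is jointly continuous in all its arguments, including $Q$. For $v\in E$, the mapping $(t,M)\mapsto(t,Mv)$ takes $\mathcal G(v)$-interpolation to the operation $\oplus$ of $X_A$.

For $Q=0$ the height is affine in $\sigma$. If $t_0=t_1$, the interpolation is the usual linear one. If $t_0\ne t_1$, then $M$, as a function of the height, is the unique solution of

$$\big(G(t)M'\big)'=0 \tag{9}$$

with the given boundary values. Call a pair *reachable* if it can be obtained from $(0,\mathrm{Id})$ and the pairs $(s,0)$, $|s|\le3h$, by finitely many $0$-interpolations.

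**Lemma 8.** The set $\mathcal R=\{M:(0,M)\text{ is reachable}\}$ is a neighborhood of $0$ in $\mathbb M$.

**Proof.** The set $\mathcal R$ is convex and contains $0$ and $\mathrm{Id}$. Since $0$-interpolation commutes with right multiplication by a matrix, $\mathcal R$ is closed under products. Its real span $\mathcal A$ is therefore an algebra. We first show that $\mathcal A=\mathbb M$.

For $0<|\beta|\le3h$ put

$$\Phi_\beta(t)=\Big(\int_t^\beta G^{-1}\Big)\Big(\int_0^\beta G^{-1}\Big)^{-1}.$$

This is the solution of (9) with $\Phi_\beta(0)=\mathrm{Id}$ and $\Phi_\beta(\beta)=0$. It is invertible for $t\ne\beta$.

Let $-3h\le\alpha<0<s<\beta\le3h$. Move from $(0,\mathrm{Id})$ toward $(\beta,0)$ up to height $s$, and then toward $(\alpha,0)$ down to height $0$. This shows that $\Phi_\alpha(s)^{-1}\Phi_\beta(s)\in\mathcal R$. Differentiating at $s=0$ gives

$$\Phi_\beta'(0)-\Phi_\alpha'(0)\in\mathcal A. \tag{10}$$

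Put $\Theta(t)=e^{-t\Omega}e^{tA}$ and $B(t)=e^{-t\Omega}Be^{t\Omega}$. Then $\Theta^*\Theta=G$, $\Theta'=B(t)\Theta$ and $B'(t)+B(t)^2=K(t)$. The substitution $J=\Theta M$ therefore turns (9) into

$$J''=K(t)J.$$

Let $J_0,J_1$ be the solutions with $J_0(0)=J_1'(0)=\mathrm{Id}$ and $J_0'(0)=J_1(0)=0$. We have $\Theta\Phi_\beta=J_0+J_1(B+\Phi_\beta'(0))$, and this solution vanishes at $\beta$. Thus, for small $\beta\ne0$,

$$B+\Phi_\beta'(0)=-J_1(\beta)^{-1}J_0(\beta)=-\beta^{-1}\mathrm{Id}+O(\beta).$$

Subtract $\alpha^{-1}\mathrm{Id}\in\mathcal A$ from (10) and let $\alpha\to0$. We obtain $\beta J_1(\beta)^{-1}J_0(\beta)\in\mathcal A$ for small $\beta>0$. This function is analytic at $0$, so all its Taylor coefficients belong to $\mathcal A$.

Write $K(t)=\sum_jK_jt^j$. The differential equation shows that the coefficient of $\beta^{j+2}$ is

$$\Big(\frac1{(j+1)(j+2)}-\frac1{(j+2)(j+3)}\Big)K_j$$

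plus a noncommutative polynomial in $K_0,\dots,K_{j-1}$ with real coefficients. By induction all $K_j$, and hence all $K(t)$, lie in $\mathcal A$. Condition (A3) gives $\mathcal A=\mathbb M$.

It follows that the convex set $\mathcal R$ has an interior point $M$. After a small perturbation, $M$ is diagonalizable and its eigenvalues are nonzero, with arguments that are odd multiples of $\pi/n$ for one large integer $n$. Then $M^n$ has negative eigenvalues $-\rho_1,\dots,-\rho_k$, and

$$M\prod_{j=1}^k\big(M^n+\rho_j\mathrm{Id}\big)=0.$$

After normalization, this identity expresses $0$ as a convex combination of powers of $M$, with positive weight on $M$ itself. All the powers lie in $\mathcal R$ and $M$ is an interior point. Hence $0$ is an interior point. ■

**Lemma 9.** For every bounded set $U\subset X_A$ there is $c_1>0$ with the following property. If $x=(t_x,u)$ and $y=(t_y,v)$ belong to $U$, then

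$$(s,M_1u+M_2v)\in\operatorname{conv}(I\cup\{x,y\})\quad\text{whenever}\quad|s|\le h/2,\ \ \|M_1\|,\|M_2\|\le c_1.$$

**Proof.** We first find $c_0>0$ such that, for all $y=(t_y,v)\in U$,

$$(s,Mv)\in\operatorname{conv}(I\cup\{y\})\quad\text{whenever}\quad|s|\le h,\ \ \|M\|\le c_0. \tag{11}$$

The matrix $\Phi_{3h}(2h)$ is invertible, so by Lemma 8 all pairs $(2h,M)$ with small $M$ are reachable. Choose a real basis $M^1,\dots,M^m$ of $\mathbb M$ such that the pairs $(2h,\pm M^j)$ are reachable, and fix a construction of each of them. For $\theta\in[-1,1]^m$, interpolate between $(2h,-M^j)$ and $(2h,M^j)$ with parameter $(1+\theta_j)/2$. Then combine the $m$ results successively with parameters $\frac12,\frac13,\dots,\frac1m$. The outcome is $(2h,\frac1m\sum_j\theta_jM^j)$.

Now perform the same finite list of operations with $Q$-interpolations, starting from $(t',\mathrm{Id})$ instead of $(0,\mathrm{Id})$. Write the outcome as $(s(\theta),\frac1m\sum_j\Psi_j(\theta)M^j)$. By joint continuity, for all sufficiently small $t'$ and $Q$,

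$$s(\theta)\ge h,\qquad\|\Psi(\theta)-\theta\|_\infty\le\tfrac12\qquad\forall\theta\in[-1,1]^m.$$

For $\|q\|_\infty\le\frac12$, Brouwer's theorem applied to $\theta\mapsto\theta-\Psi(\theta)+q$ gives a solution of $\Psi(\theta)=q$. So every $M$ in a fixed ball about $0$ is obtained at some height at least $h$.

The same argument with $-2h$ gives each small $M$ at some height at most $-h$. Since vertical segments are geodesics, (11) holds with one constant for all $y$ in a neighborhood of $o$.

For general $y\in U$, use the point $(1-\sigma_0)o\oplus\sigma_0y=(t',W(\sigma_0)v)$. For one sufficiently small $\sigma_0>0$, all these points lie in that neighborhood. The matrices $W(\sigma_0)^{-1}$ are uniformly bounded, because the data in Lemma 4(i) stay in a compact set. This proves (11) on $U$.

By (11), the hull of $I\cup\{x,y\}$ contains $(h,2M_1u)$ and $(h,2M_2v)$ for small $M_1,M_2$. By Lemma 4 their midpoint has second coordinate $M_1u+M_2v$. Its height is at least $h/2$ if $c_1$ is small, since the two points are then uniformly close. Repeat this at height $-h$ and join the two midpoints by a vertical segment. ■

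The next lemma is the symmetry property used in the convergence proofs.

**Lemma 10.** Let $I\subset X_A$ be a vertical segment with midpoint $o$, and let $U\subset X_A$ be bounded. There is $c>0$ such that

$$\exp_x\big(\log_xo-c\log_xy\big)\in\operatorname{conv}(I\cup\{x,y\})\qquad\forall x,y\in U.$$

**Proof.** Normalize $I$ as above, and write $x=(t_x,u)$, $y=(t_y,v)$. By Lemma 4(ii),

$$\log_xo=(\alpha_0,-\Gamma_0^{-1}u),\qquad\log_xy=(\alpha_1,\Gamma_1^{-1}(v-u)).$$

The point in question is therefore

$$\Big(s,\ \big(\mathrm{Id}-\Gamma\Gamma_0^{-1}+c\,\Gamma\Gamma_1^{-1}\big)u-c\,\Gamma\Gamma_1^{-1}v\Big),$$

where $s$ and $\Gamma$ correspond to the velocity $\log_xo-c\log_xy$.

For $x,y\in U$ and $c\le1$, the data in Lemma 4(ii) stay in a compact set. Hence $\Gamma_0^{-1}$, $\Gamma_1^{-1}$ and $\Gamma$ are uniformly bounded. By uniform continuity, $s\to0$ and $\Gamma-\Gamma_0\to0$ as $c\to0$, uniformly in $x,y\in U$. For small $c$, Lemma 9 applies. ■

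## 7. Strong convergence of the adaptive algorithms

We first prove a criterion that does not depend on how the points $y_n$ are chosen.

**Theorem 2.** Let $A$ be admissible, let $C\subseteq X_A$ be closed and convex, and let $F$ satisfy conditions 1–3 with $S^*\ne\varnothing$. Suppose that $x_n,y_n\in C$ and $\lambda_n>0$ satisfy $x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n$ and (4). Then $(x_n)$ and $(y_n)$ converge strongly to the same point of $S^*$.

**Proof.** Put $\psi_n(z)=\langle\log_{x_{n+1}}x_n,\log_{x_{n+1}}z\rangle$. The optimality of $x_{n+1}$ along $[x_{n+1},z]$ gives

$$\psi_n(z)\le\lambda_n\big(F(y_n,z)-F(y_n,x_{n+1})\big)\le\lambda_nF(y_n,z)+\varepsilon_n\quad\forall z\in C. \tag{12}$$

For $z\in S^*$ we get $\psi_n(z)\le\varepsilon_n$, and the left inequality in (3) yields

$$d^2(x_{n+1},z)+r_n^2+2\big(\varepsilon_n-\psi_n(z)\big)\le d^2(x_n,z)+2\varepsilon_n.$$

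Consequently, for every $z\in S^*$,

$$\lim_{n\to\infty}d(x_n,z)\ \text{exists},\qquad\sum_nr_n^2<\infty,\qquad\sum_n|\psi_n(z)|<\infty. \tag{13}$$

If a subsequence of $(y_n)$ converges strongly, its limit belongs to $S^*$ by (4) and lower semicontinuity. The theorem then follows from (13) and $d(x_n,y_n)\to0$.

Suppose that there is no such subsequence. Lemma 7 gives a vertical segment $I$ contained in the closed convex hull of every tail of $(y_n)$. By (4), for $x\in C$ and $\gamma>0$ the closed convex set $\{z\in C:F(x,z)\le\gamma\}$ contains a tail. Hence $I\subseteq S^*$.

Let $o$ be the midpoint of $I$, and put $\ell_n=\varepsilon_n+|\psi_n(o)|$. Then $\sum\ell_n<\infty$. Let $c$ be the constant of Lemma 10 for a bounded set containing both sequences.

For any $n,m$, the point

$$p=\exp_{x_{n+1}}\big(\log_{x_{n+1}}o-c\log_{x_{n+1}}y_m\big)$$

lies in $\operatorname{conv}(I\cup\{x_{n+1},y_m\})\subseteq C$. By convexity,

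$$F(y_n,p)\le\max\{0,\ F(y_n,x_{n+1}),\ F(y_n,y_m)\}.$$

Since $\psi_n(p)=\psi_n(o)-c\psi_n(y_m)$, the first inequality in (12) gives

$$-c\,\psi_n(y_m)\le\ell_n+\lambda_n\max\{0,F(y_n,y_m)\}. \tag{14}$$

If $F(y_n,y_m)>0$, then $F(y_m,y_n)<0$. Using monotonicity, and then (12) and (14) with the indices exchanged, we obtain

$$\lambda_mF(y_n,y_m)\le-\lambda_mF(y_m,y_n)\le\varepsilon_m-\psi_m(y_n)\le(1+c^{-1})\ell_m.$$

Thus, with $c_2=c^{-1}(1+c^{-1})$,

$$-\psi_n(y_m)\le c_2\Big(\ell_n+\frac{\lambda_n}{\lambda_m}\ell_m\Big)\qquad\forall n,m. \tag{15}$$

The right inequality in (3) gives

$$d^2(x_n,y_m)\le d^2(x_{n+1},y_m)-2\psi_n(y_m)+\zeta r_n^2.$$

Sum over $n=j,\dots,m-1$ and use (15). With $\mu_m=\lambda_1+\dots+\lambda_m$, we get

$$d^2(x_j,y_m)\le\omega_j^2+d^2(x_m,y_m)+2c_2\frac{\mu_m\ell_m}{\lambda_m},\qquad\omega_j=\Big(\sum_{n\ge j}\big(2c_2\ell_n+\zeta r_n^2\big)\Big)^{1/2}. \tag{16}$$

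Since $\sum\lambda_m=\infty$, the Abel–Dini theorem gives $\sum\lambda_m/\mu_m=\infty$. As $\sum\ell_m<\infty$, we have $\mu_m\ell_m/\lambda_m\to0$ along a subsequence. Letting $m\to\infty$ along it in (16), and using the triangle inequality, we find that $d(x_i,x_j)\le\omega_i+\omega_j$ for all $i,j$.

Since $\omega_j\to0$, the sequence $(x_n)$ is Cauchy. Then $(y_n)$ converges strongly, contrary to our assumption. ■

Lemma 2, Theorem 2 and the equality $S=S^*$ give the main result.

**Theorem 3.** Let $A$ be admissible, let $C\subseteq X_A$ be nonempty, closed and convex, and let $F$ satisfy conditions 1–4 with $S\ne\varnothing$. Then, for each of Algorithms 1 and 2, the sequences $(x_n)$ and $(y_n)$ converge strongly to the same solution of (1).

**Remark 2.** By Theorem 1 and Lemma 5, the conclusion of Theorem 3 fails on $X_{A_0}$ and holds on $X_{A_\delta}$ for every sufficiently small $\delta>0$. Moreover, if $A$ is admissible, so is $\kappa A$ for every $\kappa>0$. As $\kappa\to0$, the Riemannian metric of $X_{\kappa A}$ tends to the flat metric of $\mathbb R\times E$ uniformly on bounded sets. So the Hilbert metric is also a limit, in this sense, of metrics for which Theorem 3 holds.

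## 8. Convex minimization and feasibility problems

We turn to the two algorithms considered by Güler and Hundal.

**Theorem 4.** Let $A$ be admissible and $x_1\in X_A$.

(i) Let $f:X_A\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. If $\lambda_n>0$ and $\sum\lambda_n=\infty$, then the sequence $x_{n+1}=\operatorname{prox}_{\lambda_nf}x_n$ converges strongly to a minimizer.

(ii) Let $C_1,C_2\subseteq X_A$ be closed convex sets with a common point, and put $C_{n+2}=C_n$. Then the sequence $x_{n+1}=P_{C_n}x_n$ converges strongly to a point of $C_1\cap C_2$.

**Proof.** (i) The values $f(x_n)$ are nonincreasing. Summing (2) with $z$ a minimizer shows that $\sum r_n^2<\infty$ and $f(x_n)\to\min f$. Apply Theorem 2, starting at $n=2$, with

$$C=\{x:f(x)\le f(x_2)\},\qquad F(x,y)=f(y)-f(x),\qquad y_n=x_{n+1}.$$

Here $\varepsilon_n=0$, so (4) holds.

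(ii) Define $\psi_n$ as before. Now $\psi_n\le0$ on $C_n$, so (13) holds for every $z\in C_1\cap C_2$. In particular, $d(x_n,C_i)\to0$ for $i=1,2$. As in Theorem 2, it suffices to find a strongly convergent subsequence.

Suppose that there is none. Lemma 7 and the convexity of $d(\cdot,C_i)$ give a vertical segment in $C_1\cap C_2$. Let $o$ be its midpoint, and let $c$ be the constant of Lemma 10 for a bounded set containing the sequence.

For $n\ge2$ we have $x_n\in C_{n+1}$, and hence $r_{n+1}\le r_n$. Let $2\le n<m$. One of the points $x_m,x_{m+1}$ lies in $C_n$; call it $y$. Lemma 10 gives $\psi_n(o)-c\psi_n(y)\le0$. Since $\log_{x_{n+1}}$ is nonexpansive,

$$-\psi_n(x_m)\le c^{-1}|\psi_n(o)|+r_nr_m\le c^{-1}|\psi_n(o)|+r_n^2.$$

Summing the right inequality in (3), we obtain for $2\le j<m$

$$d^2(x_j,x_m)\le\sum_{n\ge j}\big(2c^{-1}|\psi_n(o)|+(2+\zeta)r_n^2\big).$$

By (13) the sequence is Cauchy, a contradiction. ■

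**Remark 3.** The Fejér property alone does not imply strong convergence in $X_A$, even for sequences of projections. For a closed subspace $V\subseteq H$, the set $X_A(V)$ is the fixed-point set of the reflection in $V$. The projection of $(t,u)$ onto it is the midpoint of $(t,u)$ and its reflection. By Lemma 4, its second coordinate is the componentwise projection of $u$ onto $V$. Hence the example of Kopecká and Müller [27] carries over to $X_A$: projections onto three intersecting closed convex sets, taken in a suitable order, need not converge strongly.

## 9. Conclusions

We have constructed homogeneous infinite-dimensional Hadamard manifolds on which the two adaptive algorithms converge strongly for all solvable problems satisfying conditions 1–4. No compactness, symmetry or strong monotonicity of the problem is assumed. On the same manifolds, strong convergence holds for the proximal point algorithm with nonsummable steps when a minimizer exists, and for alternating projections onto two intersecting closed convex sets. These manifolds come arbitrarily close to hyperbolic space, where the proximal algorithms can fail to converge strongly. Thus the dimension, the bi-Lipschitz type and approximate values of the curvature do not determine whether regularization is needed.

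The proofs give no rate of convergence. Monotonicity is used in (4) and (15), and we do not know whether Theorem 3 extends to the pseudomonotone bifunctions of [8]. We also do not know whether a manifold with the same properties can be globally bi-Lipschitz to Hilbert space.
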